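# One-Way Links Make the Trade-off Between Controllability and Robustness Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract**—Abbas, Shabbir, Yazıcıoğlu and Akber showed that, in undirected diffusive networks, strong structural controllability (SSC) with few leaders conflicts with a small worst-case Kirchhoff index. Their designs with $N$ nodes and $k$ leaders, and later undirected designs based on zero forcing, have index at least $(N-1)^2/(2k)$. We determine how far this can be improved when links may be one-way. Let an adversary choose the weights in $[1,\rho]$, where $\rho$ is fixed and $N\to\infty$. If $\rho<2$ or $k\ge\sqrt N$, the least worst-case Kirchhoff index of a directed SSC network is $(1+o(1))N(\ln(N/k)+k/N)$. For every fixed $\rho$ and all $k<N$, it is within absolute constant factors of $N[\ln(eN/k)+\rho\max\{0,\ln(N/k^2)\}]$. The lower bounds cover every network that is controllable for all positive weights, and the upper bounds come from explicit constructions.

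**Index Terms**—Network controllability, network robustness, directed graphs, Kirchhoff index.

## I. Introduction

A network of diffusively coupled agents should be steerable from a few leaders, and its agents should stay close together in the presence of noise. Abbas *et al.* [1] measured the first property by the number of leaders needed for strong structural controllability. They measured the second by the Kirchhoff index $K_f$ under the worst choice of weights from an interval. For undirected networks the two goals conflict. The complete graph has $K_f=N-1$ and needs $N-1$ leaders, while the path needs one leader and has $K_f$ of order $N^3$. In between, [1] constructs a graph $\bar{\mathcal M}$ with $k$ leaders, diameter $D$ and $N=kD+1$ nodes, for which $K_f>ND/2$.

We ask how much of this loss comes from controllability, and how much from requiring every link to be two-way. Allowing one-way links reduces the loss from a factor of order at least $N/k$ to a logarithmic factor, and no further. Our contributions are as follows.

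1. We show that every directed network that is controllable for all positive weights is nearly triangular in a suitable node order. The leaders need not form a zero forcing set (Section III).
2. We find the asymptotically exact trade-off curve $N(\ln(N/k)+k/N)$ when the fixed weight ratio $\rho=w_{max}/w_{min}$ is below 2, or when $k\ge\sqrt N$. It is attained by adding one-way links to $\bar{\mathcal M}$ (Section IV).
3. For every fixed $\rho$ and large $N$, we find the optimum up to absolute constants. With fewer than $\sqrt N$ leaders, it contains an additional term $\rho N\ln(N/k^2)$. This term has no undirected counterpart, since there the worst case does not depend on $w_{max}$ (Section V).
4. For $\rho<2$ and a degree bound $d\to\infty$ with $d=o(N/\ln N)$, we show that controllability from a single leader asymptotically costs no robustness (Section VI).

### A. Related Work

Patel *et al.* [2] extended the designs of [1] to other diameters using zero forcing [3]. Leader sets certified by distances, as in [1], are also zero forcing sets [4]. All these undirected designs meet the same barrier. During zero forcing from $k$ leaders, at most $k$ colored nodes have uncolored neighbors, so the graph has at most $kN$ edges. The average degree bound [1], [5] then gives
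$$K_f\ge (N-1)^2/(2k).\tag{1}$$

Young *et al.* [6] extended the Kirchhoff index to directed graphs in the way that preserves its meaning for noisy consensus, and we use their definition. The effect of link direction on related measures is studied in [7]. Mousavi *et al.* [8] and Abbas *et al.* [9] found edge-maximal directed graphs that preserve zero forcing. The dense network of Section IV is one of these. What is new here is its Kirchhoff index and its optimality. Edge-maximality does not imply optimality: for large $\rho$, this network can be polynomially worse than the optimum (Remark 2).

Our sign argument is related to signed zero forcing [10], [11]. The matching argument in Lemma 3.5 adapts ideas from hypergraph two-coloring [12], [13]. We use standard facts about couplings of Markov chains [14].

Section II sets up the problem and Section III develops the tools. Sections IV and V prove the two main theorems. Section VI compares the designs, and Section VII concludes.

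## II. Preliminaries, Network Measures and Problem

### A. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a loop-free directed graph on $\mathcal V=\{1,\dots,N\}$. If $(u,v)\in\mathcal E$, we say that $u$ *listens to* $v$, or that $u$ is a *listener* of $v$. Let $\mathcal N_u$ be the set of nodes that $u$ listens to, and let $d_u=|\mathcal N_u|$ be its *degree*.

Positive edge weights $w$ define the adjacency matrix $\mathcal A_{uv}=w(u,v)$, the weighted degrees $s_u=\sum_v\mathcal A_{uv}$, and the Laplacian $\mathcal L=\mathrm{diag}(s)-\mathcal A$. Opposite edges may have different weights. Row $u$ of $P_t=e^{-\mathcal Lt}$ is the law at time $t$ of the random walk that starts at $u$ and crosses each edge $(x,z)$ at rate $w(x,z)$.

We write $\Pi=I-\mathbf 1\mathbf 1^T/N$ and $\ln_+x=\max\{0,\ln x\}$.

### B. Network Controllability Measure

The dynamics are $\dot x=-\mathcal Lx+\mathcal Bu$, where $\mathcal B$ gives a separate input to each node of a leader set $\mathcal V_L$. Throughout, $|\mathcal V_L|=k$ with $1\le k<N$, and $\mathcal F=\mathcal V\setminus\mathcal V_L$ is the set of followers.

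We call $(\mathcal G,\mathcal V_L)$ an *SSC pair* if the system is controllable for all positive weights. By the Popov–Belevitch–Hautus test, this means that no such Laplacian has a left eigenvector vanishing on $\mathcal V_L$.

### C. Network Robustness Measure

Put $y^{uv}_t=(e_u-e_v)^TP_t$. The Kirchhoff index [6] is
$$K_f(\mathcal G,w)=2N\int_0^\infty\|\Pi P_t\|_F^2\,dt=2\sum_{u<v}\int_0^\infty\|y^{uv}_t\|_2^2\,dt,\tag{2}$$
which may be infinite. Under independent unit white noise at the nodes, the steady-state population variance is $K_f/(2N^2)$. For undirected graphs, (2) is the usual Kirchhoff index.

As in [1], an adversary chooses the weights from $[w_{min},w_{max}]$. Multiplying all weights by a constant divides $K_f$ by that constant. We therefore set $w_{min}=1$ and $w_{max}=\rho$, and define
$$\mathcal K_\rho(\mathcal G)=\sup_{w:\,\mathcal E\to[1,\rho]}K_f(\mathcal G,w).$$

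### D. Problem

We seek $\mathcal K^*_\rho(N,k)$, the minimum of $\mathcal K_\rho(\mathcal G)$ over all SSC pairs with $N$ nodes and $k$ leaders. The symbol $C_\rho$ denotes a constant that depends only on $\rho$ and may change between occurrences.

## III. Bounds on Robustness and the Structure of Controllable Networks

### A. Bounds on the Kirchhoff Index

**Lemma 3.1.** *Let $\delta_v\ge\max\{d_v,\delta\}$ for all $v$, where $\delta>0$. With unit weights,*
$$K_f\ge N\Big(\sum_v\frac1{\delta_v}-\frac4\delta\Big).$$

*Proof –* Let $\bar p$ be the average of the rows of $P_t$, which is a probability vector. Since $P_t(v,v)\ge e^{-\delta_vt}$,
$$\|\Pi P_t\|_F^2\ge\sum_v\max\{0,e^{-\delta_vt}-\bar p_v\}^2\ge\sum_ve^{-2\delta_vt}-2e^{-\delta t}.$$
Integrate over $t$. ∎

For upper bounds, we use $\tau_{uv}=\int_0^\infty\|y_t^{uv}\|_1\,dt$.

**Lemma 3.2.** *Let the weights lie in $[1,\rho]$, and let $b_{uv}\ge\max\{\tau_{uv},\,1/d_u+1/d_v\}$. Then*
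$$K_f\le N\sum_v\frac1{d_v}+4\rho\sum_{u<v}b_{uv}^2.$$

*Proof –* The row vector $y=y^{uv}$ satisfies $\dot y=-y\,\mathrm{diag}(s)+y\mathcal A$. By variation of constants, $y_t=a_t+r_t$, where
$$a_t=e^{-s_ut}e_u^T-e^{-s_vt}e_v^T,\qquad\|r_t\|_\infty\le\rho\tau_{uv}.$$
Since $\|y_t\|_2^2=\|a_t\|_2^2+\langle y_t+a_t,r_t\rangle$ and $s_x\ge d_x$,
$$2\int_0^\infty\|y_t\|_2^2\,dt\le\frac1{d_u}+\frac1{d_v}+2\rho\tau_{uv}\Big(\tau_{uv}+\frac1{d_u}+\frac1{d_v}\Big).$$
Sum over all pairs. ∎

### B. Conditions for Strong Structural Controllability

Our constructions use a special case of zero forcing [3].

**Lemma 3.3.** *Suppose that each node $j\le N-k$ listens to $j+k$, and that no node $j$ listens to a node larger than $j+k$. Then the leaders $N-k+1,\dots,N$ give an SSC pair.*

*Proof –* Suppose that a left eigenvector $y$ vanishes on the leaders, and let $j$ be the largest index with $y_j\ne0$. Entry $j+k$ of the eigenvector equation reads $y_jw(j,j+k)=0$, a contradiction. ∎

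Our lower bounds need a necessary condition. For $W\subseteq\mathcal V$, let $\partial W$ be the set of nodes outside $W$ that have a listener in $W$.

**Lemma 3.4.** *In an SSC pair, no nonempty $W\subseteq\mathcal F$ has a signing $\chi:W\to\{\pm1\}$ under which every node of $\partial W$ has listeners of both signs in $W$.*

*Proof –* Every node has a directed path to a leader, since the nodes without one would be unaffected by the inputs. Suppose that $W$ and $\chi$ exist. For each $v\in W$, choose a path from $v$ that ends at its first node outside $W$.

For each edge $(v,z)$ with $v\in W$, let $f_{vz}$ be $1/N$ plus the number of chosen paths that use the edge. At every node of $W$, the outflow of $f$ exceeds the inflow. For each $z\in\partial W$, increase $f$ on one edge into $z$, if necessary, so that $\sum_v\chi_vf_{vz}=0$. This is possible because both signs occur, and it changes no inflow within $W$. Hence
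$$a_z:=\sum_xf_{zx}-\chi_z\sum_{v\in W}\chi_vf_{vz}>0\qquad(z\in W).$$

Set $w(v,z)=f_{vz}/a_v$ for $v\in W$, and give all other edges weight 1. Let $y_v=\chi_va_v$ on $W$ and $y_v=0$ elsewhere. Then $y^T\mathcal L=y^T$, and $y$ vanishes on the leaders. This contradicts SSC. ∎

**Lemma 3.5.** *In an SSC pair, there are an ordering $u_1,\dots,u_n$ of the $n=N-k$ followers and distinct nodes $z_1,\dots,z_n$ such that each set $U_i=\{u_i,\dots,u_n\}$ has the following properties.*

- (a) $|\partial U_i|\le 2k-1$.
- (b) *The node $z_i$ lies outside $U_i$ and has at most $r:=1+\log_2k$ listeners in $U_i$.*
- (c) *At most $k-1$ of the nodes $z_1,\dots,z_{i-1}$ have a listener in $U_i$.*

*Proof –* Start with $U_1=\mathcal F$. At stage $i$, let $T=\{z_1,\dots,z_{i-1}\}$. We maintain a bijection $p:\mathcal F\setminus U_i\to T$ such that each $v$ listens to $p(v)$.

Form an auxiliary digraph on $\mathcal F$, with an arc from each $v\notin U_i$ to every other follower that listens to $p(v)$. Let $W\supseteq U_i$ consist of the followers that can reach $U_i$ in this digraph. We also maintain $T\cap W=\emptyset$. Both conditions are trivial at stage 1.

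If $v\in\mathcal F\setminus W$, then $p(v)$ lies outside $W$ and has no listener in $W$. Since $|\mathcal V\setminus W|=k+|\mathcal F\setminus W|$, it follows that
$$|\partial W|\le k,\qquad T\cap\partial W=p(W\setminus U_i).\tag{3}$$

Sign the nodes of $U_i$ independently and uniformly. Then sign the nodes of $W\setminus U_i$ in order of their auxiliary distance to $U_i$, giving each the sign opposite to that of its successor on a shortest path. Every node of $T\cap\partial W$ now has listeners of both signs.

A node with more than $r$ listeners in $U_i$ sees only one sign with probability less than $1/k$. By the union bound and Lemma 3.4, some node $z_i\in\partial W\setminus T$ therefore has at most $r$ listeners in $U_i$. This gives (b). By (3), it also gives $|W\setminus U_i|=|T\cap\partial W|\le k-1$, which implies (c). Since $\partial U_i\subseteq\partial W\cup(W\setminus U_i)$, we obtain (a).

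To continue, take a listener $v_0\in W$ of $z_i$ and a shortest auxiliary path $v_0,\dots,v_q$ to $U_i$. Put $u_i=v_q$. Match $v_0$ to $z_i$, and match each $v_{j+1}$ to the former partner of $v_j$. No auxiliary arc leaves $\mathcal F\setminus W$, and the matching is unchanged on that set. Thus the new $W$ is contained in the old one, and both conditions persist. ∎

## IV. The Exact Trade-off Curve

Define
$$\Phi=\sum_{j=k}^{N-1}\frac1j+\frac k{N-1},\qquad\text{so that}\qquad0\le\Phi-\Big(\ln\frac Nk+\frac kN\Big)\le\frac1k.$$

**Theorem 4.1.** *For all $1\le k<N$ and $\rho\ge1$,*
$$\Phi-\frac{6+2\log_2k}{k}\;\le\;\frac{\mathcal K_\rho^*(N,k)}N\;\le\;\Phi+\frac{8\rho N}{k^2}.\tag{4}$$
*If $\rho<2$, then also $\mathcal K_\rho^*(N,k)/N\le\Phi+C_\rho/k$. Consequently, for fixed $\rho$ and $N\to\infty$,*
$$\mathcal K^*_\rho(N,k)=(1+o(1))\,N\Big(\ln\frac Nk+\frac kN\Big).\tag{5}$$
*This holds uniformly over $k\ge\sqrt N$, and uniformly over all $k$ if $\rho<2$.*

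To deduce (5), note that in the stated ranges the error terms are bounded when $k\le N^{2/3}$, while $\Phi\to\infty$. When $k>N^{2/3}$, they tend to zero, while $\Phi\ge1$.

### A. Proof of Theorem 4.1

#### 1) Lower Bound

Take the ordering of Lemma 3.5, and let $c_i$ count the indices $j<i$ for which $u_i$ listens to $z_j$. Then $d_{u_i}\le N-i+c_i$.

By (c), at most $(k-1)+(n-i+1)=N-i$ indices $j$ contribute to $c_i+\dots+c_n$. By (b), each contributes at most $r$. Hence $C(x):=\sum_{i:\,N-i\le x}c_i$ is at most $rx$, and
$$\sum_{i=1}^n\frac{c_i}{(N-i)^2}=\int_k^\infty\frac{2C(x)}{x^3}\,dx\le\frac{2r}k.$$

Apply Lemma 3.1 with $\delta=k$, with $\delta_{u_i}=N-i+c_i$, and with $\delta_v=N-1$ for the leaders. Since $1/(x+c)\ge1/x-c/x^2$, we get $K_f/N\ge\Phi-(2r+4)/k$. Thus the lower bound in (4) holds already for unit weights.

#### 2) Upper Bound

*Graph construction.* For $k<m\le N$, put $M(j)=\min\{j+k,m\}$. In the network $\mathcal H(N,k,m)$, node $j$ listens to

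- every other node $i\le M(j)$, and
- node $j+k$, if $j+k\le N$.

By Lemma 3.3, this network is SSC with $k$ leaders. Its degrees satisfy $k\le M(j)-1\le d_j\le m+1$. The theorem uses $\mathcal H=\mathcal H(N,k,N)$, for which $\sum_j1/d_j=\Phi$. Smaller values of $m$ are used in Section VI.

**Lemma 4.2.** *Let $0\le\alpha<1/\rho$. For any weights in $[1,\rho]$ on $\mathcal H(N,k,m)$ and any nodes $u<v$,*
$$\tau_{uv}\le\frac{2M(u)^{-\alpha}k^{\alpha-1}}{1-\rho\alpha}.$$

*Proof –* We couple the walks from $u$ and $v$, keeping them together once they meet. Suppose that they are apart. Let $j$ be the smaller position and put $M=M(j)$.

For an unoccupied target $i\le M$, both walks have rates in $[1,\rho]$. Move them to $i$ together at the smaller rate, and move one alone at the remaining rate, which is at most $\rho-1$. Make all other moves separately. If a target $i\le M$ is occupied by one walk, the other jumps there at rate at least 1. The walks therefore meet at rate at least $M$. Every available target larger than $M$ is also larger than $j$, so moves to such targets cannot decrease the smaller position.

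Consider the function that equals $M(j)^{-\alpha}$ before the meeting time $T$ and 0 afterwards. Its drift before $T$ is at most
$$-M^{1-\alpha}+(\rho-1)\sum_{p=1}^M(p^{-\alpha}-M^{-\alpha})\le-\frac{1-\rho\alpha}{1-\alpha}M^{1-\alpha}\le-(1-\rho\alpha)k^{1-\alpha}.$$
Dynkin's formula gives $\mathrm E\,T\le M(u)^{-\alpha}k^{\alpha-1}/(1-\rho\alpha)$. The lemma follows from $\|y_t^{uv}\|_1\le2\Pr(T>t)$. ∎

We may therefore apply Lemma 3.2 with $b_{uv}=2(M(u)-1)^{-\alpha}k^{\alpha-1}/(1-\rho\alpha)$. Taking $\alpha=0$ and $m=N$ gives the upper bound in (4).

If $\rho<2$, fix $\alpha\in(1/2,1/\rho)$. Then $\sum_j(M(j)-1)^{-2\alpha}\le C_\rho(k^{1-2\alpha}+Nm^{-2\alpha})$, and so
$$\frac{\mathcal K_\rho(\mathcal H(N,k,m))}N\le\sum_j\frac1{d_j}+C_\rho\Big(\frac1k+\frac{Nk^{2\alpha-2}}{m^{2\alpha}}\Big).\tag{6}$$
For $m=N$, the last fraction is at most $1/k$. This completes the proof of Theorem 4.1. ∎

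**Remark 1 –** With its nodes listed in the order of its sequence of distance-to-leader vectors, $\bar{\mathcal M}$ joins two nodes exactly when their positions differ by at most $k$. These are precisely the two-way links of $\mathcal H$. For $N=kD+1$, the network $\mathcal H$ is thus $\bar{\mathcal M}$ with additional one-way links that carry information back toward the leaders. Its diameter is still $D$.

## V. Robustness Under Large Weight Uncertainty

Theorem 4.1 leaves open the case $\rho\ge2$, $k<\sqrt N$. Here the adversary has another option. It can make different parts of the network follow different nodes of low degree, whose large fluctuations then pull those parts away from each other.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for every $\rho\ge1$, all $N\ge N_0(\rho)$ and all $1\le k<N$,*
$$c\;\le\;\frac{\mathcal K^*_\rho(N,k)}{N\left[\ln(eN/k)+\rho\ln_+(N/k^2)\right]}\;\le\;C.$$

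Throughout this section, $N$ is sufficiently large in terms of $\rho$, and
$$X=\ln(N/k),\qquad Y=\ln(N/k^2).$$

### A. Proof of Theorem 5.1: Lower Bound

The lower bound in (4) gives $\mathcal K^*_\rho\ge\frac13N\ln(eN/k)$. This suffices if $Y\le0$. It also suffices if $0<\rho Y<1000\ln N$, because then $\rho Y\le2000X$. The next result covers the remaining case.

**Proposition 5.2.** *If $\rho Y\ge1000\ln N$ and $N\ge N_0(\rho)$, then every SSC pair with $k$ leaders satisfies $\mathcal K_\rho(\mathcal G)\ge\rho YN/2000$.*

*Proof –* The hypothesis gives $\rho\ge1000$ and $e^Y\ge N^{1000/\rho}$. In particular, any fixed positive power of $e^Y$ dominates any fixed power of $\ln N$.

Put $\delta_v=\max\{d_v,k\}$ and $S=\sum_v1/\delta_v$. If $S\ge\rho Y/1000$, Lemma 3.1 proves the claim. Assume therefore that $S<\rho Y/1000$, and set
$$h=ke^{Y/4},\qquad Q=\{v:d_v\le h\},\qquad\eta=e^{-Y/12}.$$
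Note that $|Q|\le hS$.

*Step 1: Walks reach $Q$ in few steps.* List the leaders first, followed by the followers in the order of Lemma 3.5. Every node listens to fewer than $2k$ earlier nodes. A node $v\notin Q$ therefore listens to later nodes $x_1,\dots,x_b$, listed in order, where
$$b\ge(1-2e^{-Y/4})d_v\ge(e/3)\delta_v.$$
The *forward walk* moves to a uniformly chosen $x_i$, and stops on reaching $Q$.

Let $\varphi(v)$ be the sum of $1/\delta_z$ over all nodes $z$ later than $v$. Put $\xi=\ln\delta_v-\frac1b\sum_i\ln\delta_{x_i}$. A move to $x_i$ decreases $\varphi$ by at least $\sum_{j\le i}1/\delta_{x_j}$. By the AM–GM inequality and $(b!)^{1/b}\ge b/e$, the expected decrease is at least
$$\frac1b\sum_{j=1}^b\frac{b-j+1}{\delta_{x_j}}\ge\frac b{e\,\delta_v}\,e^\xi\ge\frac{1+\xi}3.$$
Hence $3\varphi(v)+\ln(N/\delta_v)$ decreases by at least 1 per step in expectation. This function is nonnegative, so the expected number of steps from any node is at most $3S+\ln N\le\rho Y/250$.

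Let $a=\lfloor\rho Y/100\rfloor$ and $a^*=a\lceil\log_2N\rceil$. From any node, the forward walk stops within $a$ steps with probability at least $1/2$. It therefore stops within $a^*$ steps with probability at least $1-1/N$.

Let $\Gamma_v$ be the set of its complete trajectories from $v$ that have at most $a^*$ edges. For $\gamma\in\Gamma_v$, put $p(\gamma)=\prod_{(x,z)\in\gamma}1/d_x$. This is at least $(1-2e^{-Y/4})^{a^*}$ times the probability of $\gamma$ under the forward walk. Thus
$$1-\eta\le\sum_{\gamma\in\Gamma_v}p(\gamma)\le1,\qquad\sum_{\gamma\in\Gamma_v,\,|\gamma|\le a}p(\gamma)\ge\frac13.\tag{7}$$

*Step 2: The adversary's weights.* Give the nodes independent uniform signs $\sigma_v$. Set $\theta=(\rho-1)/(\rho+1)\ge e^{-3/\rho}$ and
$$w(x,z)=\tfrac{\rho+1}2(1+\theta\sigma_x\sigma_z)\in\{1,\rho\}.$$
Define $f$ by $f=\sigma$ on $Q$ and $(kI+\mathcal L)f=0$ off $Q$. Explicitly,
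$$f(v)=\sum_\gamma\pi(\gamma)\sigma_{\mathrm{end}(\gamma)},\qquad\pi(\gamma)=\prod_{(x,z)\in\gamma}\frac{w(x,z)}{k+s_x},$$
where $\gamma$ runs over all walks from $v$ that end at their first node in $Q$. The numbers $\pi(\gamma)$ sum to at most 1, so $|f|\le1$.

Call $\sigma$ *good* if $|\sum_{z\in\mathcal N_x}\sigma_z|\le\eta d_x$ for every $x\notin Q$. By Hoeffding's inequality, this fails with probability at most $2N\exp(-e^{Y/12}/2)$. Since $a^*\le C_\rho\ln^2N$, this probability is at most $\eta\,2^{-a^*-1}$.

For good $\sigma$ and $x\notin Q$, we have $k+s_x\le\frac{\rho+1}2d_x(1+2\eta)$. Discarding nonnegative terms gives
$$1+\sigma_vf(v)\ge\sum_\gamma\pi(\gamma)(1+\sigma_v\sigma_{\mathrm{end}(\gamma)})\ge(1-2\eta a^*)Z_v,$$
where
$$Z_v=\sum_{\gamma\in\Gamma_v}p(\gamma)(1+\sigma_v\sigma_{\mathrm{end}(\gamma)})\prod_{(x,z)\in\gamma}(1+\theta\sigma_x\sigma_z)\in[0,2^{a^*+1}].$$

A path in $\Gamma_v$ repeats no node. The products $\sigma_x\sigma_z$ along it are therefore independent uniform signs, and their product is $\sigma_v\sigma_{\mathrm{end}(\gamma)}$. By (7),
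$$\mathrm E\,Z_v=\sum_{\gamma\in\Gamma_v}p(\gamma)(1+\theta^{|\gamma|})\ge1-\eta+\tfrac13e^{-3Y/100}.$$
Signings that are not good contribute at most $\eta$ to $\mathrm E\,Z_v$, and $1+\sigma_vf(v)\ge0$ always holds. Hence, for every $v$,
$$\mathrm E[\sigma_vf(v)]\ge\tfrac13e^{-3Y/100}-O(\eta a^*)\ge\tfrac14e^{-3Y/100}.$$

Now $\langle\sigma,f\rangle\le\sqrt N\|\Pi f\|_2+|\sum_v\sigma_v|$, and $\mathrm E|\sum_v\sigma_v|\le\sqrt N$. We can therefore fix a signing for which
$$\|\Pi f\|_2\ge\tfrac15\sqrt N\,e^{-3Y/100}.$$

*Step 3: The resulting Kirchhoff index.* The vector $g=(kI+\mathcal L)f$ is supported on $Q$, and its entries have absolute value at most $k+2\rho h\le3\rho h$. So $\|g\|_2^2\le9\rho^2h^3S$. Since $\Pi f=\int_0^\infty e^{-kt}\Pi P_tg\,dt$, the Cauchy–Schwarz inequality gives
$$\|\Pi f\|_2^2\le\frac1{2k}\cdot\frac{K_f}{2N}\,\|g\|_2^2.$$
Using $kN/h^3=e^{Y/4}$, we conclude that
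$$\frac{K_f}N\ge\frac{4e^{19Y/100}}{225\rho^2S}.\tag{8}$$
This exceeds $\rho Y$ for large $N$. ∎

**Remark 2 –** For $k=1$ and fixed $\rho\ge2000$, the network $\mathcal H$ has $S=\Phi<\rho Y/1000$. By (8), $\mathcal K_\rho(\mathcal H)\ge N^{1.18}$ for large $N$. The upper bound therefore needs a different design.

### B. Proof of Theorem 5.1: Upper Bound

By Theorem 4.1, we may assume that $\rho\ge2$ and $k<\sqrt N$. We make the walks take enough steps to forget their origin before they reach the nodes of low degree.

*Graph construction.* Set
$$\alpha=\min\Big\{\frac23,\ \frac YX+\frac1\rho\Big\},\qquad\lambda=e^{1/(\rho\alpha)},\qquad m_\ell=k\lambda^\ell.$$
These parameters satisfy
$$e^{3/(2\rho)}\le\lambda\le e,\qquad\lambda^{\alpha-1}\le e^{-1/(2\rho)},\qquad1-1/\rho\le\lambda^{-\alpha}.\tag{9}$$
Split $1,\dots,N$ into consecutive layers $B_0,\dots,B_q$ with $|B_\ell|=\lceil m_\ell\rceil$, except that the last layer may be smaller. Then $m_q\le eN$ and $q\le X+\rho Y+1$.

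- In the graph $\mathcal G^0$, the nodes of $B_0$ all listen to each other. For $\ell\ge1$, each node of $B_\ell$ listens to all of $B_{\ell-1}$.
- The graph $\mathcal G$ is obtained from $\mathcal G^0$ by adding the missing edges of the form $(j,j+k)$.

By Lemma 3.3, $\mathcal G$ is SSC with $k$ leaders. Fix any weights in $[1,\rho]$. A superscript 0 will refer to $\mathcal G^0$, in which the weighted degree of a node of $B_\ell$, $\ell\ge1$, lies in $[m_\ell/e,\ 2\rho m_{\ell-1}]$.

**Lemma 5.3.** *If $u\in B_a$ and $v\in B_b$ with $a\le b$, then $\tau^0_{uv}\le C_\rho\lambda^{-\alpha a}/k$.*

*Proof –* Consider the joint law of the node and the time at which a walk first occupies $B_\ell$. Take this law to be zero for a walk that starts in a lower layer. Let $\mu_\ell$ be this law for the walk from $u$, minus this law for the walk from $v$. Let $\epsilon_\ell\le2$ be the total mass of $|\mu_\ell|$. We claim that
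$$\epsilon_\ell\le C_\rho\lambda^{\alpha(\ell-a)}.\tag{10}$$

This is clear for $\ell\ge a$, so let $\ell<a$. A step from $B_j$ reaches each node of $B_{j-1}$ with probability at least $1/(\rho|B_{j-1}|)$. We can therefore couple the two sequences of nodes, layer by layer, so that they merge with probability at least $1/\rho$ at each step and then stay together. For $j\le a$, they differ in $B_j$ with probability at most $\lambda^{\alpha(j-a)}$.

In the layers above $B_{\ell+1}$, use equal holding times at common nodes. The gap $\zeta\ge0$ between the two arrival times in $B_{\ell+1}$ then satisfies
$$\mathrm E\,\zeta\le\sum_{j>\ell+1}\lambda^{\alpha(j-a)}\frac{2e}{m_j}\le C_\rho\frac{\lambda^{\alpha(\ell-a)}}{m_\ell},$$
by (9). The first inequality also covers the layers $j>a$, since there $\lambda^{\alpha(j-a)}\ge1$.

Suppose that the node in $B_{\ell+1}$ is common and has weighted degree $s$. By memorylessness, the two departure times can be made equal with probability $e^{-s\zeta}\ge1-2\rho m_\ell\zeta$. Hence $\epsilon_\ell\le2\lambda^{\alpha(\ell+1-a)}+4\rho m_\ell\mathrm E\,\zeta$, which proves (10).

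Write $y_t=(e_u-e_v)^TP^0_t$. For $z\in B_\ell$ with $\ell\ge1$, we have $y_t(z)=\int_{[0,t]}e^{-s_z^0(t-t')}\mu_\ell(z,dt')$. Therefore
$$J:=\int_0^\infty\sum_{z\notin B_0}|y_t(z)|\,dt\le\sum_{\ell\ge1}\frac{e\,\epsilon_\ell}{m_\ell}\le C_\rho\frac{\lambda^{-\alpha a}}k.$$

On $B_0$, the Laplacian is $kI-\mathbf 1\mathbf 1^T+\mathcal L'$, where $\mathcal L'$ is the Laplacian with weights $w-1\ge0$. The restriction $\nu_t$ of $y_t$ to $B_0$ thus satisfies
$$d\nu_t=-\nu_t(kI+\mathcal L')\,dt+(\nu_t\mathbf 1)\mathbf 1^Tdt+\mu_0(\cdot,dt).$$
The matrix $e^{-\mathcal L't}$ is stochastic. Also $\int|\nu_t\mathbf 1|\,dt\le J$, because $y_t\mathbf 1=0$. Variation of constants gives $\int\|\nu_t\|_1dt\le J+\epsilon_0/k$. Hence $\tau^0_{uv}\le2J+\epsilon_0/k$, as required. ∎

**Lemma 5.4.** *In $\mathcal G$, we have $\tau_{uv}\le C_\rho\tau^0_{uv}$ for all $u,v$.*

*Proof –* The $\ell_1$ distance between two rows of $P_t^0$ is nonincreasing in $t$, and its integral is at most $C_\rho$ by Lemma 5.3. At time $t_0=C_\rho$, any two rows therefore share mass at least $1/2$.

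Write $\mathcal L=\mathcal L^0+E$. Each node has at most one added edge, so $\rho I-E$ is nonnegative, and $P_t\ge e^{-\rho t}P^0_t$ entrywise. Any two rows of $P_{t_0}$ thus share mass at least $e^{-\rho t_0}/2$. By iteration, $\beta(t)=\max_{u,v}\|y_t^{uv}\|_1$ decays geometrically, and $\int_0^\infty\beta\le C_\rho$.

Finally, $P_t=P^0_t-\int_0^tP^0_{t'}EP_{t-t'}\,dt'$, and each row of $EP_t$ has $\ell_1$ norm at most $\rho\beta(t)$. It follows that $\tau_{uv}\le\tau^0_{uv}(1+\rho\int_0^\infty\beta)$. ∎

Every node of $B_\ell$ has degree at least $m_\ell/e$ in $\mathcal G$, and the nodes of $B_0$ have degree $k$. So $\sum_v1/d_v\le1+2eq$, and Lemma 3.2 applies with $b_{uv}=C_\rho\lambda^{-\alpha a}/k$. Grouping the pairs by their lower layer gives
$$\frac{\mathcal K_\rho(\mathcal G)}N\le1+2eq+C_\rho\sum_{a=0}^q\frac{\lambda^{(1-2\alpha)a}}k.$$

If $\alpha=2/3$, the sum is at most $C_\rho$ by (9). Otherwise $\alpha=Y/X+1/\rho$ and $Y/X<2/3$, so $k>N^{1/4}$. Since $1\le\lambda^a\le eN/k$, each summand is then at most
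$$\max\{1/k,\ e^{1+Y-2\alpha X}\}\le\max\{N^{-1/4},\ eN^{-1/\rho}\},$$
and the sum tends to zero. In both cases, since $X\ge\frac12\ln N$, for large $N$ we have
$$\mathcal K_\rho(\mathcal G)\le6N(X+\rho Y).$$
This completes the proof of Theorem 5.1. ∎

## VI. Comparison of Designs

### A. Robustness Comparison

The table gives the worst-case Kirchhoff index for the parameters of [1], namely $N=kD+1$, with $\rho$ fixed and $N\to\infty$.

| Network with $k$ leaders | Worst-case Kirchhoff index |
|---|---|
| $\bar{\mathcal M}$ with $k>2$, by [1] | $>\max\{ND/2,\ D^3/6\}$ |
| Any undirected zero forcing design, by (1) | $\ge(N-1)D/2$ |
| Directed optimum if $\rho<2$ or $k>D$, attained asymptotically by $\mathcal H$ | $(1+o(1))N(\ln D+1/D)$ |
| Directed optimum for any fixed $\rho$ | $\Theta\big(N[1+\ln D+\rho\ln_+(D/k)]\big)$ |

With one leader and $\rho<2$, the path's index $(N^3-N)/6$ falls to $(1+o(1))N\ln N$.

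### B. Comparison Under a Degree Bound

The network $\mathcal H$ has on the order of $N^2$ edges. Under a degree bound in the following range, even the logarithmic loss disappears.

**Corollary 6.1.** *Fix $\rho<2$, and let $d\to\infty$ with $d=o(N/\ln N)$. Among all directed networks with degrees at most $d$, the minimum of $\mathcal K_\rho$ is $(1+o(1))N^2/d$. It is attained asymptotically by a network that is SSC with one leader.*

*Proof –* Lemma 3.1 with $\delta_v=\delta=d$ gives $\mathcal K_\rho\ge N(N-4)/d$ for every such network. The network $\mathcal H(N,1,d-1)$ has degrees at most $d$ and satisfies $\sum_j1/d_j\le1+\ln d+N/(d-2)$. The claim follows from (6), because $2\alpha>1$. ∎

## VII. Conclusions

When links may be one-way and the weight ratio $\rho$ is fixed, strong structural controllability from $k$ leaders costs a logarithmic factor in robustness. The factor is asymptotically $\ln(N/k)+k/N$ if $\rho<2$ or $k\ge\sqrt N$. In general, its order is $\ln(eN/k)+\rho\ln_+(N/k^2)$.

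For one leader, formula (5) holds for $\rho<2$ and, by Proposition 5.2, fails for $\rho>2000$. We do not know the exact threshold. Our designs control the dispersion around the current average, as in [1], but they need not preserve the initial average. Finding the corresponding trade-off for balanced networks, which do preserve it, is a natural next step.

## References

[1] W. Abbas, M. Shabbir, A. Y. Yazıcıoğlu, and A. Akber, "Tradeoff between controllability and robustness in diffusively coupled networks," *IEEE Trans. Control Netw. Syst.*, vol. 7, pp. 1891–1902, 2020. arXiv:1903.05524.

[2] P. I. Patel, J. Suresh, and W. Abbas, "Distributed design of controllable and robust networks using zero forcing and graph grammars," arXiv:2303.05596, 2023.

[3] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, pp. 2562–2567, 2014.

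[4] Y. Yazıcıoğlu, M. Shabbir, W. Abbas, and X. Koutsoukos, "Strong structural controllability of diffusively coupled networks: Comparison of bounds based on distances and zero forcing," arXiv:2008.07495, 2020.

[5] Y. Yazıcıoğlu, W. Abbas, and M. Shabbir, "Structural robustness to noise in consensus networks: Impact of degrees and distances, fundamental limits, and extremal graphs," arXiv:1908.11308, 2019.

[6] G. F. Young, L. Scardovi, and N. E. Leonard, "A new notion of effective resistance for directed graphs—Part I: Definition and properties," *IEEE Trans. Autom. Control*, vol. 61, pp. 1727–1736, 2016.

[7] H. G. Oral, E. Mallada, and D. F. Gayme, "Performance of single and double-integrator networks over directed graphs," arXiv:1911.00791, 2019.

[8] S. S. Mousavi, M. Haeri, and M. Mesbahi, "Strong structural controllability of networks under time-invariant and time-varying topological perturbations," arXiv:1904.09960, 2019.

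[9] W. Abbas, M. Shabbir, Y. Yazıcıoğlu, and X. Koutsoukos, "Edge augmentation with controllability constraints in directed Laplacian networks," arXiv:2105.06011, 2021.

[10] F. Goldberg and A. Berman, "Zero forcing for sign patterns," *Linear Algebra Appl.*, vol. 447, 2014.

[11] S. S. Mousavi, M. Haeri, and M. Mesbahi, "Strong structural controllability of signed networks," arXiv:1908.05732, 2019.

[12] L. Lovász, "A generalization of Kőnig's theorem," *Acta Math. Acad. Sci. Hungar.*, vol. 21, 1970.

[13] P. D. Seymour, "On the two-colouring of hypergraphs," *Quart. J. Math.*, vol. 25, 1974.

[14] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.
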